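\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\pro}{\noindent{\bf Proof. \hspace{2mm}}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{{\Large Failure of the Multiplier Rule at Every Constraint Level in Some Venttsel Boundary Control Problems}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct control problems with smooth data, governed by a linear elliptic equation with a Venttsel boundary condition, in which Luo's first order optimality condition fails for whole ranges of constraint levels. With one integral constraint there can be, at every feasible level, a solution that is local in the H\"older norm of the control space and has no Lagrange multiplier. If we admit only interior solutions that are local in the supremum norm, or have a larger H\"older exponent, the bad levels have zero $1/2$-dimensional Hausdorff measure, and dimension $1/2$ occurs. With two equality constraints, in dimension $n\geq3$, these restrictions no longer help. The rule can fail for smooth solutions, local in the supremum norm, at every level in a square, and for all global solutions at every level of the square outside countably many lines.
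\end{abstract}

\section{Introduction}

This paper asks how much of the first order optimality condition for Venttsel boundary control survives when no constraint qualification is imposed. We begin with the problem, which is that of Luo \cite{luo} with the level of the constraint made a parameter.

Let $\Omega\subset\RR^n$, $n\geq2$, be a bounded domain with $C^\infty$ boundary $\Gamma$ and inward unit normal $\nu$, and let $0<\alpha<1$. The allowable controls form a bounded set $U\subset C^\alpha(\Gamma)$, which we assume to contain a ball about $0$. The state $y_u$ solves
\begin{equation}\label{state}
-\Delta y+y=0\quad\mbox{in }\Omega,\qquad
\Delta_\Gamma y+\partial_\nu y=\varphi(\cdot,y,u)\quad\mbox{on }\Gamma,
\end{equation}
where $\Delta_\Gamma$ is the Laplace--Beltrami operator. The objective and the constraint are
\begin{align*}
J(u)&=\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(s,y_u,u)\,ds,\\
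F(u)&=\int_\Omega a(x,y_u)\,dx+\int_\Gamma b(s,y_u)\,ds,
\end{align*}
with $a$ and $b$ taking values in $\RR^m$. For a level $c\in\RR^m$ the problem reads
\begin{equation}\label{prob}
\mbox{minimize } J(u)\quad\mbox{subject to}\quad u\in U,\quad F(u)=c.
\end{equation}
Write $|\cdot|_\alpha$ for the norm of $C^\alpha(\Gamma)$ and $|\cdot|_0$ for the supremum norm. A feasible $\bar u$ is a \emph{local solution} if, for some $\delta>0$, it minimizes $J$ among feasible $u$ with $|u-\bar u|_\alpha<\delta$. It is a \emph{strong local solution} if the same holds with $|u-\bar u|_0<\delta$. The definition in \cite{luo} does not name the norm, so we treat both readings. A \emph{multiplier} for $\bar u$ is a vector $\lambda\in\RR^m$, with no sign restriction, such that
\begin{equation}\label{mult}
\langle J'(\bar u)+\lambda\cdot F'(\bar u),u-\bar u\rangle\geq0\qquad\mbox{for all }u\in U.
\end{equation}

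Theorem 4.1 of \cite{luo} asserts, for $m=1$, that every local solution satisfies (\ref{mult}), written there by means of an adjoint state. Problems with several constraints appear in the parabolic sequel \cite{luo2}. Unlike the earlier work \cite{casas} on Neumann conditions, \cite{luo} assumes no constraint qualification. Some exception must therefore be allowed, as $J=\int_\Gamma u$, $F=\int_\Gamma y_u^2$, $c=0$ shows. The real question is how many levels must be excluded.

Classical results suggest that a null set should be enough. For inequality constraints and global solutions this was proved by Clarke \cite{clarke}; see Bonnans and Casas \cite{bon} for elliptic control problems. For sufficiently smooth problems in finite dimensions it follows from Sard's theorem, as in Spingarn and Rockafellar \cite{sr}. On the other hand, Sard's theorem is false in infinite dimensions, by the examples of Kupka \cite{kupka} and Bates \cite{bates}. Lerario, Rizzi and Tiberio have quantified this failure \cite{lrt1} and realized it in a sub-Riemannian endpoint map \cite{lrt2}; see also \cite{wz}. Those results produce many critical points of a map, but a critical point of the constraint need not solve (\ref{prob}). Indeed, in \cite{lrt2} the singular minimizers reach only a null set.

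Our examples all have $C^\infty$ data and the linear boundary condition $\varphi=y-u$. The main result, Theorem \ref{main}, shows that for $m=1$ it may be necessary to exclude \emph{every} feasible level. An integrand of degree four in $y$ already gives an interval of bad levels, and for interior solutions no lower degree does (Theorem \ref{cubic}). The cause is the choice of the nonseparable space $C^\alpha(\Gamma)$ as control space. For convex $U$, a null set of levels is enough if we consider only strong local solutions, or only local solutions in some $C^\beta(\Gamma)$ with $\beta>\alpha$. For interior solutions of these kinds the largest possible Hausdorff dimension of the bad levels is exactly $1/2$ (Theorems \ref{positive} and \ref{half}). Finally, for $m=2$ and $n\geq3$, Theorem \ref{two} gives smooth strong local solutions without multipliers at every level in a square. Outside countably many lines in that square, global solutions exist and none of them has a multiplier.

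Several ideas are borrowed. Coding a level by the digits of a critical point is due to Kupka \cite{kupka}. The tree-like image in the two-constraint example is modelled on the rank one maps of Kaufman \cite{kaufman} and Bates \cite{bates}. The null set statement adapts Clarke's use of a monotone value function, and its refinement uses the gap argument of Besicovitch and Taylor \cite{bt}.

Section 2 collects what we need about the state equation, and Section 3 studies a family of double well functionals. Section 4 contains the main theorem and the results showing that it is sharp. Two constraints are treated in Section 5, and Section 6 closes with some remarks.

\section{State Equation}

From now on $\varphi(s,y,u)=y-u$, except that Theorem \ref{positive} allows any $\varphi$. By the linear theory of Luo and Trudinger \cite{lt}, each $u\in C^\alpha(\Gamma)$ has a unique state $y_u\in C^{2,\alpha}(\overline\Omega)$, and
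\begin{equation}\label{apriori}
|y_u|_{2,\alpha;\Omega}\leq C|u|_\alpha,\qquad |y_u|_{0}\leq|u|_0 .
\end{equation}
The second estimate is the maximum principle. Conversely, every solution $y\in C^{2,\alpha}(\overline\Omega)$ of $-\Delta y+y=0$ is the state of the control $u=y-\Delta_\Gamma y-\partial_\nu y$, and $|u|_\alpha\leq C|y|_{2,\alpha;\Omega}$. Combining this with the unique solvability of the Dirichlet problem in $C^{2,\alpha}(\overline\Omega)$ (Theorem 6.14 of \cite{gt}) gives the following.

\begin{lemma}\label{iso}
The map $u\mapsto y_u|_\Gamma$ is an isomorphism of $C^\alpha(\Gamma)$ onto $C^{2,\alpha}(\Gamma)$.
\end{lemma}

For smooth integrands, $J$ and $F$ are thus smooth on $C^\alpha(\Gamma)$ and may be differentiated under the integral sign.

In the interior of $\Omega$ the states are analytic and cannot be prescribed freely. There we use an interpolation estimate. Fix $R\geq1$ such that $\overline\Omega\subset B_R=\{|x|<R\}$.

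\begin{lemma}\label{interp}
Let $n\geq3$, let $p\geq1$ be an integer and let $0<r\leq1$. Put
\[
\mathcal G(p,r)=\{(r/p)(i,j,0,\ldots,0):\ i,j=1,\ldots,p\}.
\]
For any $z:\mathcal G(p,r)\to[-1,1]$ there is a solution $Y$ of $-\Delta Y+Y=0$ in $\RR^n$ with $Y(0)=0$, $Y=z$ on $\mathcal G(p,r)$ and
\[
\sup_{B_R}|Y|\leq(C_0p/r)^{2p},\qquad C_0=4Re^R .
\]
\end{lemma}

\pro Consider polynomials in $x_1,x_2$ of degree at most $p$ in each variable, normed by the sum of the absolute values of their coefficients. Let $P$ be the one that equals $z$ on the grid and vanishes at the points $(r/p)(i,j)$ with $0\leq i,j\leq p$ and $ij=0$. Each Lagrange polynomial $\prod_{l\neq i}(px_1/r-l)/(i-l)$ has norm at most $(2p/r)^p$, so $\|P\|\leq p^2(2p/r)^{2p}$. The operator $T=1-D_1^2-D_2^2$ has norm at most $4p^2$ on this space. Hence
\[
Y=\sum_{l\geq0}\frac{x_3^{2l}}{(2l)!}\,T^lP
\]
is entire, satisfies $D_3^2Y=TY$, and equals $P$ when $x_3=0$. On $B_R$ we have $|Y|\leq R^{2p}\cosh(2pR)\|P\|$, which gives the bound. \eop

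\section{Double Well Functionals}

Fix a smooth chart of $\Gamma$ with coordinates $\xi\in\RR^{n-1}$, $|\xi|<3$. Since $ds$ is a smooth positive multiple of $d\xi$, a smooth integrand with compact support in the chart may be integrated against either measure. By (\ref{apriori}) there is $L\geq1$ such that
\[
|y_u|\leq L,\qquad |D_\xi y_u|\leq L\qquad\mbox{for }|\xi|\leq2,\ u\in U.
\]
For $k\geq1$ put
\[
\xi_k=(1/k,0,\ldots,0),\qquad \ell_k=\frac1{40k^2},\qquad A_k=\varepsilon\ell_k^{2+\alpha},
\]
where $0<\varepsilon\leq1$ is chosen below. The balls $P_k=B(\xi_k,8\ell_k)$ are disjoint, and $4/(5k)\leq|\xi|\leq6/(5k)$ on $P_k$. Take a smooth $\chi$ with $0\leq\chi\leq1$, $\chi=1$ on $B(0,1)$ and $\{\chi>0\}=B(0,3/2)$. For $\sigma\in\{0,1\}^{\mathbb N}$ define a function on $\Gamma$, zero outside the chart, by
\[
h_\sigma(\xi)=\sum_k\sigma_kA_k\,\chi\Big(\frac{\xi-\xi_k}{\ell_k}\Big),
\]
and write $h=h_{(1,1,\ldots)}$. The terms have disjoint supports, their $C^2$ norms tend to zero, and their $C^{2,\alpha}$ norms are at most $C\varepsilon$. A difference quotient involves at most two terms, so $|h_\sigma|_{2,\alpha}\leq C\varepsilon$ uniformly in $\sigma$. Let $u_\sigma$ be the control whose state has trace $h_\sigma$. By Lemma \ref{iso} we can fix $\varepsilon$ so small that $U$ contains a ball of fixed radius about every $u_\sigma$.

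Let $\eta\in C^\infty(\Gamma)$ be positive except at $\xi=0$, and equal to $\exp(-|\xi|^{-1/2})$ for $0<|\xi|\leq2$. Define
\[
Q(u)=\int_\Gamma\eta\,y_u^2(y_u-h)^2\,ds,
\]
and let $Q_k(u)$ be the part of this integral over $P_k$. The function $h$ is smooth away from $\xi=0$, and each of its derivatives grows at most like a power of $1/|\xi|$. Hence the coefficients $\eta$, $\eta h$ and $\eta h^2$ are in $C^\infty(\Gamma)$.

We attach binary digits to a control by setting $\sigma_k(u)=1$ if $y_u(\xi_k)>A_k/2$ and $\sigma_k(u)=0$ otherwise. If $Q(u)=0$, then $y_u\in\{0,h\}$ at every point of $\Gamma$, and $y_u/h$ is constant on each component of $\{h>0\}$. Thus
\begin{equation}\label{zero}
Q(u)=0\quad\Longrightarrow\quad u=u_{\sigma(u)}.
\end{equation}
Let $\theta$ be a smooth probability density supported in $B(0,1/2)$, and put
\[
\theta_k(\xi)=\ell_k^{1-n}\theta\Big(\frac{\xi-\xi_k}{\ell_k}\Big),\qquad
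E_k(u)=\int\theta_k\Big(\frac{y_u}{A_k}-\sigma_k(u)\Big)^2d\xi .
\]
The second part of the next lemma is where the H\"older norm enters.

\begin{lemma}\label{barrier}
There are $\kappa,\delta>0$ such that, with $\beta_k=\kappa e^{-3\sqrt k}$, the following hold for all $u\in U$, all $\sigma$ and all $k$.
\begin{description}
\item[(i)] $Q_k(u)\geq\beta_kE_k(u)$.
\item[(ii)] If $|u-u_\sigma|_\alpha<\delta$ and $\sigma_k(u)\neq\sigma_k$, then $Q_k(u)\geq\beta_k$.
\end{description}
\end{lemma}

\pro Write $y=y_u$, and note that $\eta\geq e^{-2\sqrt k}$ on $P_k$. Suppose that $\zeta$ is a point such that $B(\zeta,\ell_k/2)\subset P_k$, $h$ is constant on this ball, and $\min(|y|,|y-h|)\geq A_k/20$ at $\zeta$. Then this minimum is at least $A_k/40$ on $B(\zeta,A_k/(40L))$, so
\begin{equation}\label{spot}
Q_k(u)\geq C^{-1}e^{-2\sqrt k}A_k^{n+3}.
\end{equation}
Powers of $A_k$ and $\ell_k$ are constant multiples of powers of $k$, and will be absorbed by the extra factor $e^{-\sqrt k}$ in $\beta_k$.

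To prove (i), assume first that $|y/A_k-\sigma_k(u)|\leq3/4$ throughout $B(\xi_k,\ell_k/2)$. On that ball we then have
\[
y^2(y-h)^2\geq\frac{A_k^4}{16}\Big(\frac{y}{A_k}-\sigma_k(u)\Big)^2,
\]
and (i) follows from $\theta_k\leq C\ell_k^{1-n}$. Otherwise the ball contains a point $\zeta$ at which $y/A_k$ has distance at least $1/4$ from $\{0,1\}$. Indeed, if the centre is not such a point, then $|y/A_k-\sigma_k(u)|<1/4$ at the centre, and by continuity this quantity equals $3/4$ somewhere in the ball. Now (i) follows from (\ref{spot}) and $E_k(u)\leq(1+L/A_k)^2$.

To prove (ii), put $z=y-h_\sigma$ and $\zeta_i=\xi_k+(2i\ell_k,0,\ldots,0)$ for $i=0,1,2,3$. Since the digits differ, $|z(\zeta_0)|\geq A_k/2$. Third differences annihilate quadratic polynomials, so Taylor's formula and (\ref{apriori}) give
\[
|z(\zeta_0)-3z(\zeta_1)+3z(\zeta_2)-z(\zeta_3)|\leq C\delta\ell_k^{2+\alpha}\leq A_k/10
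\]
if $\delta\leq\varepsilon/(10C)$. Hence $|z(\zeta_i)|\geq2A_k/35>A_k/20$ for some $i\geq1$. On $B(\zeta_i,\ell_k/2)\subset P_k$ we have $h=h_\sigma=0$, so (\ref{spot}) applies. \eop

We decrease $\delta$, if necessary, so that $|u-u_\sigma|_\alpha<\delta$ implies $u\in U$. Next we give the two wells different heights. Let $\psi(t)=t^2(2-t)^2$. Since $1-\psi(t)=(t-1)^2(1+2t-t^2)$, we have
\begin{equation}\label{psi}
|\psi(t)-j|\leq(2+|t|)^2(t-j)^2\qquad\mbox{for }j=0,1.
\end{equation}
Choose $\gamma>0$ so small that $\gamma2^{-k}(2+L/A_k)^2\leq\beta_k/4$ for all $k$. Given numbers $0<\gamma_k\leq\gamma2^{-k}$, define
\begin{equation}\label{defF}
F(u)=Q(u)+\sum_k\gamma_k\int\theta_k\,\psi(y_u/A_k)\,d\xi,\qquad S(\sigma)=\sum_k\gamma_k\sigma_k .
\end{equation}
The series $\sum\gamma_kA_k^{-i}\theta_k$ converge in every $C^l$, because $\gamma_k$ decays exponentially. Therefore $F(u)=\int_\Gamma b(s,y_u)\,ds$, where $b\geq0$ is a polynomial of degree four in $y$ with coefficients in $C^\infty(\Gamma)$.

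\begin{lemma}\label{growth}
We have $F(u_\sigma)=S(\sigma)$, and
\begin{align}
F(u)&\geq S(\sigma(u))+\tfrac34Q(u)&&\mbox{for all }u\in U,\label{global}\\
F(u)&>F(u_\sigma)&&\mbox{for }0<|u-u_\sigma|_\alpha<\delta.\label{local}
\end{align}
In particular $F'(u_\sigma)=0$.
\end{lemma}

\pro The value of $F(u_\sigma)$ is immediate. By (\ref{psi}) and Lemma \ref{barrier}(i), the $k$th term of the series for $F$ differs from $\gamma_k\sigma_k(u)$ by at most $\beta_kE_k(u)/4\leq Q_k(u)/4$. Summing gives (\ref{global}).

If $|u-u_\sigma|_\alpha<\delta$, then Lemma \ref{barrier}(ii) and $\gamma_k\leq\beta_k/4$ give $|S(\sigma(u))-S(\sigma)|\leq Q(u)/4$. Hence $F(u)\geq F(u_\sigma)+Q(u)/2$. If in addition $Q(u)=0$, then $\sigma(u)=\sigma$ by Lemma \ref{barrier}(ii), and $u=u_\sigma$ by (\ref{zero}). \eop

\section{Main result}

Throughout this section $m=1$.

\begin{theorem}\label{main}
Let $\varphi=y-u$ and $a=0$. The integrand $b\in C^\infty(\Gamma\times\RR)$ can be chosen so that, for every $c\in[0,1]$, there is an interior point $\bar u_c$ of $U$ with $F(\bar u_c)=c$ at which $F$ has a strict local extremum in $C^\alpha(\Gamma)$. Either one of the following can be arranged in addition:
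\begin{description}
\item[(i)] $b$ is a nonnegative polynomial of degree four in $y$, and all these extrema are minima;
\item[(ii)] $F(U)=[0,1]$, so that every feasible level is covered.
\end{description}
For every differentiable objective $J$, the control $\bar u_c$ is a local solution of (\ref{prob}), and it has no multiplier unless $J'(\bar u_c)=0$.
\end{theorem}

For $J=\int_\Gamma u\,ds$ the rule thus fails at all $c\in[0,1]$. For a strictly convex objective, such as $\int_\Omega(y_u-y_d)^2dx+\int_\Gamma u^2ds$, it fails at all of them but at most one. In case (i) the same conclusions hold for the inequality constraint $F(u)\leq c$.

\medskip
\pro Take $\gamma_k=\gamma2^{-k}$ in (\ref{defF}). The numbers $S(\sigma)$ then fill $[0,\gamma]$. Dividing $F$ by $\gamma$ and using Lemma \ref{growth}, we obtain (i).

For (ii), denote the integrand just constructed by $\hat b$. Choose an integer $N\geq|\Gamma|\max\{\hat b(s,y):s\in\Gamma,\ |y|\leq2\}$ and set
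\[
b_i=\frac1{2N}\Big(\frac{i}{|\Gamma|}+\hat b\Big)\quad(0\leq i<N),\qquad
b_i=\frac1{2N}\Big(\frac{i+1}{|\Gamma|}-\hat b\Big)\quad(N\leq i<2N).
\]
Then $0\leq b_i\leq1/|\Gamma|$ for $|y|\leq2$. The functional with integrand $b_i$ has strict local extrema at the controls $u_\sigma$, and their values fill $[i/(2N),(i+1)/(2N)]$. Let $\chi_0\in C_c^\infty(-2,2)$ satisfy $0\leq\chi_0\leq1$ and $\chi_0=1$ on $[-1,1]$. Put
\[
b(s,y)=\sum_{i=0}^{2N-1}\chi_0(y/\varepsilon'-4i)\,b_i(s,y/\varepsilon'-4i).
\]
The terms have disjoint supports, so $0\leq F\leq1$ everywhere. For small $\varepsilon'>0$, the controls whose states have the traces $\varepsilon'(4i+h_\sigma)$ are all interior to $U$. Since $|h_\sigma|\leq1/2$ and the state equation is linear, $F$ near such a control is the functional with integrand $b_i$ near $u_\sigma$, composed with an affine isomorphism. This proves (ii).

In both cases $\bar u_c$ is an isolated point of the feasible set, and so it is a local solution for any $J$. As $F'(\bar u_c)=0$ and $\bar u_c$ is interior, (\ref{mult}) is equivalent to $J'(\bar u_c)=0$. \eop

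We now examine the sharpness of this theorem. We shall use the following consequence of the classical Lagrange rule: an interior local solution $\bar u$ without a multiplier satisfies
\begin{equation}\label{abn}
F'(\bar u)=0,\qquad J'(\bar u)\neq0 .
\end{equation}
First, the degree in (i) cannot be lowered.

\begin{theorem}\label{cubic}
Let $\varphi=y-u$, let $J$ be of class $C^1$, and let $a,b$ be polynomials of degree at most three in $y$ with bounded coefficients. Then interior local solutions without a multiplier occur on at most two levels.
\end{theorem}

\pro Let $\bar u$ be such a solution, at level $c$. We claim that $F''(\bar u)$ is semidefinite. If not, choose $v_\pm$ with $\pm F''(\bar u)(v_\pm,v_\pm)>0$. By (\ref{abn}), after a small perturbation and a change of sign, we may assume $\langle J'(\bar u),v_\pm\rangle<0$. For small $t>0$ we then have $J<J(\bar u)$ on the segment from $\bar u+tv_-$ to $\bar u+tv_+$, while $F-c$ changes sign on it. This contradicts local optimality.

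Now let $u_0,u_1$ be critical points of $F$ with nonnegative second derivatives, and put $P(t)=F(u_0+t(u_1-u_0))$. Since $P''$ is affine, it is nonnegative on $[0,1]$. As $P'(0)=P'(1)=0$, $P$ is constant. So all such points lie on one level, and the same is true for nonpositive second derivatives. \eop

Second, the phenomenon disappears as soon as the solutions under consideration form a separable set for the norm in which they are local.

\begin{theorem}\label{positive}
Let $U$ be convex and let $J,F$ be any $C^1$ functionals on a neighbourhood of $U$. Let $\mathcal S$ be a set of local solutions of (\ref{prob}), at various levels, none of which has a multiplier. Assume either that they are all strong local solutions, or that $\mathcal S$ is separable in $C^\alpha(\Gamma)$. Then:
\begin{description}
\item[(i)] $F(\mathcal S)$ has Lebesgue measure zero;
\item[(ii)] if also $F'$ is locally Lipschitz and $\mathcal S$ lies in the interior of $U$, then $\mathcal H^{1/2}(F(\mathcal S))=0$.
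\end{description}
\end{theorem}

The set $\mathcal S$ is separable when it lies in $\bigcup_{\beta>\alpha}C^\beta(\Gamma)$, because this union is contained in the closure of $C^\infty(\Gamma)$ in $C^\alpha(\Gamma)$.

\medskip
\pro Use the norm $|\cdot|_0$ under the first assumption and $|\cdot|_\alpha$ under the second. In either case $\mathcal S$ is separable. Consider the open balls with rational radii and centres in a countable dense subset of $\mathcal S$. Each $\bar u\in\mathcal S$ lies in one such ball $\mathcal B$ for which $J(\bar u)=V(F(\bar u))$, where
\[
V(c)=\inf\{J(u):u\in U\cap\mathcal B,\ F(u)=c\}\in[-\infty,\infty].
\]
It suffices to treat the solutions associated with one ball. Let $\bar u$ be one of them and $c=F(\bar u)$.

For each $N>0$ there is $v\in U-\bar u$ with
\begin{equation}\label{descent}
\langle J'(\bar u),v\rangle<-N|\langle F'(\bar u),v\rangle| .
\end{equation}
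Otherwise the convex set $\{(\langle F'(\bar u),v\rangle,\langle J'(\bar u),v\rangle):v\in U-\bar u\}$ could be separated from the open convex cone $\{(z_1,z_2):z_2<-N|z_1|\}$. The separating functional would have a positive coefficient of $z_2$ and would yield a multiplier.

By (\ref{descent}), for all small $t>0$ we have $\bar u+tv\in U\cap\mathcal B$ and
\[
J(\bar u+tv)<J(\bar u)-N|F(\bar u+tv)-c| .
\]
Optimality forces $F(\bar u+tv)\neq c$, so these values cover a one-sided neighbourhood of $c$. One side occurs for arbitrarily large $N$. The two sides are exchanged on replacing $F$ by $-F$, so we need only consider levels with
\begin{equation}\label{slope}
\lim_{d\downarrow0}\frac{V(c+d)-V(c)}{d}=-\infty .
\end{equation}
These levels form a countable union of sets $E$ of the following kind: for some integer $j$, $E$ lies in an interval of length $1/j$, and each $c\in E$ satisfies $|V(c)|\leq j$ and $V(c+d)<V(c)$ for $0<d\leq1/j$. On such a set $V$ is bounded and decreasing, so $V|_E$ extends to a monotone function on $\RR$. By (\ref{slope}), the extension has no finite derivative at any point of $E$ that is a limit of $E$ from the right. The other points of $E$ are countable. Lebesgue's theorem on monotone functions now proves (i).

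In case (ii), use (\ref{abn}) and choose $v$ with $\langle J'(\bar u),v\rangle=-2$. For small $t>0$,
\[
J(\bar u+tv)\leq J(\bar u)-t,\qquad 0<|F(\bar u+tv)-c|\leq Ct^2 .
\]
As before, we are reduced to sets $E$ of the above kind, now with $V(c+d)\leq V(c)-\sqrt d/j$ for $c\in E$ and $0<d\leq1/j$. Every finite increasing sequence in $E$, and hence in its closure $K$, satisfies
\[
\sum_i(c_{i+1}-c_i)^{1/2}\leq2j^2 .
\]
A $d$-separated subset of $K$ therefore has at most $1+2j^2d^{-1/2}$ points, so $K$ is a null set. Also, its bounded complementary intervals $I_1,I_2,\ldots$ satisfy $\sum|I_i|^{1/2}<\infty$. Remove $I_1,\ldots,I_N$ from the convex hull of $K$. This leaves finitely many intervals covering $K$, and the length of each is the total length of the $I_i$ it contains. The square roots of these lengths sum to at most $\sum_{i>N}|I_i|^{1/2}$, which tends to zero. Hence $\mathcal H^{1/2}(K)=0$. \eop

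The exponent $1/2$ is the best possible, even for smooth data and unique global solutions.

\begin{theorem}\label{half}
Let $\varphi=y-u$ and $a=0$. There are a smooth $b$ of degree four in $y$, an objective $J(u)=\int_\Gamma q\,y_u\,ds$ with $q\in C^\infty(\Gamma)$, and a compact set of levels of Hausdorff dimension $1/2$, such that at each of these levels (\ref{prob}) has a unique global solution, which is interior to $U$ and has no multiplier.
\end{theorem}

\pro Take $\gamma_k=\gamma4^{-k}k^{-4}$ in (\ref{defF}). With $\rho_k=2^{-k}/k$, define
\[
J(u)=-\sum_k\frac{\rho_k}{A_k}\int\theta_k\,y_u\,d\xi,\qquad T(\sigma)=\sum_k\rho_k\sigma_k .
\]
Then $J$ is a nonzero linear functional of the required form, and $J(u_\sigma)=-T(\sigma)$. By the Cauchy--Schwarz inequality and Lemma \ref{barrier}(i), for $u\in U$,
\[
|J(u)+T(\sigma(u))|\leq\sum_k\rho_kE_k(u)^{1/2}\leq C_1Q(u)^{1/2},\qquad C_1^2=\sum_k\rho_k^2/\beta_k<\infty .
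\]
Since $C_1$ does not depend on $\gamma$, we may assume $4C_1\sqrt\gamma<1$.

Let $u\in U$ satisfy $F(u)=S(\sigma)$, and write $\sigma'=\sigma(u)$. By (\ref{global}), $\frac34Q(u)\leq S(\sigma)-S(\sigma')$. If $\sigma'=\sigma$, then $u=u_\sigma$ by (\ref{zero}). Otherwise let $k$ be the first index at which they differ. Since $\sum_{j>k}\gamma_j\leq\gamma_k/3$, we must have $\sigma_k=1$, $\sigma_k'=0$ and $Q(u)\leq4\gamma_k$. Moreover
\[
T(\sigma)-T(\sigma')\geq\rho_k-\sum_{j>k}\rho_j\geq\frac{2^{-k}}{k(k+1)}\geq\frac{2^{-k}}{2k^2}.
\]
It follows that
\[
J(u)-J(u_\sigma)\geq2^{-k}k^{-2}\big(\tfrac12-2C_1\sqrt\gamma\big)>0 .
\]
So $u_\sigma$ is the unique global solution at level $S(\sigma)$. It has no multiplier because $F'(u_\sigma)=0$ and $J'\neq0$.

If two sequences differ among their first $k$ digits, their levels are at least $2\gamma_k/3$ apart. The image under $S$ of the uniform product measure therefore gives mass at most $2^{-k}$ to every interval of length less than $2\gamma_k/3$. By the mass distribution principle the compact set of levels $S(\sigma)$ has dimension at least $1/2$. Theorem \ref{positive} gives equality. \eop

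\section{Two Constraints}

We now show that Theorem \ref{positive} has no counterpart for $m=2$. In the example the functionals see the state only in a small interior ball, where it is analytic.

\begin{theorem}\label{two}
Let $n\geq3$, $m=2$, $\varphi=y-u$, $g=0$ and $b=0$, and let $\omega$ be an open ball with $\overline\omega\subset\Omega$. There are $f,a_1,a_2\in C^\infty(\overline\Omega\times\RR)$, vanishing for $x\notin\omega$, with the following properties.
\begin{description}
\item[(i)] For every $c\in[-1,1]^2$, problem (\ref{prob}) has a strong local solution $\bar u_c\in C^\infty(\Gamma)$ which is interior to $U$ and has no multiplier.
\item[(ii)] If moreover neither $c_1$ nor $c_2$ is a dyadic rational, then $\bar u_c$ is a global solution, and no global solution has a multiplier.
\end{description}
\end{theorem}

We place the origin at the centre of $\omega$. The constraints will read digits from the values of the state on grids that shrink to the origin. The objective will be $y_u(0)$ plus a penalty for unreadable digits. Making $y_u(0)$ negative switches off all but finitely many grids, and we arrange that, as long as $J\leq0$, one of the two constraints then takes a dyadic value.

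In this section $L\geq1$ is a bound for $|Dy_u|$ on $\omega$, for all $u\in U$. The construction has stages $k=1,2,\ldots$, and block $j$ consists of the stages $2j-1$ and $2j$. Starting from a small negative integer power $r_1$ of $2$, define, for $k$ in block $j$,
\begin{equation}\label{scales}
\begin{gathered}
p_{2j-1}=(j+1)^4,\qquad p_{2j}=(j+1)^8,\\
M_k=r_j^{-8p_k},\qquad \tau_k=M_k^{-2},\qquad r_{j+1}=\tau_{2j}^{\,j+1}.
\end{gathered}
\end{equation}
Each $M_k$ is a power of $2$, and
\[
\log(1/r_{j+1})=16(j+1)^9\log(1/r_j),\qquad \tau_{k+1}\leq\tau_k^{16}.
\]
We can therefore take $r_1$ so small that $\overline B_{2r_1}\subset\omega$ and, for all $j$ and all $k$ in block $j$,
\begin{equation}\label{small}
C_0p_k\leq1/r_j,\qquad 6L\tau_k<1,\qquad \sum_{l>k}\tau_l^{1/4}\leq\tau_k/20 .
\end{equation}
We also require that every solution of $-\Delta y+y=0$ in $B_R$ bounded by $\sum_k\tau_k^{1/4}$ be the state of an interior point of $U$. Interior elliptic estimates guarantee this for small $r_1$.

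A \emph{node} $\mu$ is a pair consisting of a stage $k$, in block $j$ say, and a point $x_\mu\in\mathcal G(p_k,r_j)$. We write $M_\mu=M_k$. Let $\vartheta_\mu$ be a probability density supported in $B(x_\mu,\tau_k/(100L))$, obtained by translating and rescaling a fixed smooth one. On its support, for $u\in U$,
\begin{equation}\label{osc}
|y_u-y_u(x_\mu)|\leq\tau_k/100,\qquad |y_u-y_u(0)|\leq2Lr_j .
\end{equation}
For $i=1,2$, let $\mathcal N_i$ be the list of the nodes in blocks $j\equiv i\pmod2$, ordered by stage and arbitrarily within a stage. For $\mu\in\mathcal N_i$ put
\[
w_\mu=\prod_{\mu'\leq\mu}M_{\mu'}^{-1},
\]
the product being taken within that list. By telescoping,
\begin{equation}\label{tail}
\sum_{\mu\in\mathcal N_i}w_\mu(M_\mu-1)=1,\qquad \sum_{\mu'>\mu}w_{\mu'}(M_{\mu'}-1)=w_\mu .
\end{equation}

We need three kinds of smooth functions on $\RR$.
\begin{enumerate}
\item $W$ is $1$-periodic with values in $[0,1]$. It is $0$ where ${\rm dist}(t,\ZZ)\leq1/10$ and $1$ where ${\rm dist}(t,\ZZ)\geq1/5$.
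\item $H$ has values in $[0,1]$. It is $0$ for $t\leq-4$ and $1$ for $t\geq-3$.
\item $\Psi_k$ is $M_k$-periodic, and $\Psi_k(t)=2d+1-M_k$ for $|t-d|\leq1/3$, $d=0,\ldots,M_k-1$. We join these values by a fixed transition profile, so that $|\Psi_k^{(l)}|\leq C_lM_k$.
\end{enumerate}
With $k$ and $j$ denoting the stage and block of $\mu$, define
\begin{align}
F_i(u)&=\sum_{\mu\in\mathcal N_i}w_\mu\int\vartheta_\mu\,H\Big(\frac{y_u}{Lr_j}\Big)\Psi_k\Big(\frac{y_u}{\tau_k}\Big)dx,\label{F2}\\
J(u)&=y_u(0)+\Pi(u),\qquad
\Pi(u)=\sum_{\mu\in\mathcal N_1\cup\mathcal N_2}\tau_k^{\,j}\int\vartheta_\mu\,W\Big(\frac{y_u}{\tau_k}\Big)dx.\label{J2}
\end{align}

\begin{lemma}\label{smooth}
These functionals are given by integrands $f,a_1,a_2\in C^\infty(\overline\Omega\times\RR)$ that vanish for $x\notin\omega$.
\end{lemma}

\pro The mean of a state over the sphere $|x|=r$ in $\omega$ is $y_u(0)$ times the regular radial solution with value $1$ at the origin, which is positive. Hence $y_u(0)=\int\phi\,y_u\,dx$ for a suitably normalized radial $\phi\in C_c^\infty(\omega)$.

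Stage $k$ has $p_k^2\leq M_k$ nodes. Its contribution to any of the integrands thus has $C^l$ norm at most $C_l\tau_k^{-n-l-1}$ times its largest coefficient. It suffices to show that these coefficients are at most $\tau_k^{N_k}$ with $N_k\to\infty$. This is clear for $\tau_k^{\,j}$.

If $k'$, in block $j'$, is the stage preceding $k$ in the same list, then
\[
w_\mu\leq M_{k'}^{-p_{k'}^2}=\tau_k^{N_k},\qquad
N_k=\frac{p_{k'}^3\log(1/r_{j'})}{2p_k\log(1/r_j)} .
\]
For $k=2j$ we have $k'=2j-1$, and for $k=2j-1$ with $j\geq3$ we have $k'=2j-4$. So (\ref{scales}) gives
\[
N_{2j}=\frac{(j+1)^4}{2},\qquad N_{2j-1}=\frac{(j-1)^{15}}{512\,(j+1)^4j^9},
\]
and both tend to infinity. \eop

Call a node $\mu$ of stage $k$ \emph{readable} for $u\in U$ if $y_u(x_\mu)/\tau_k$ is within $1/4$ of an integer. The residue $d_\mu(u)\in\{0,\ldots,M_\mu-1\}$ of that integer is its \emph{digit}. By (\ref{osc}), an unreadable node contributes exactly $\tau_k^{\,j}$ to $\Pi(u)$. For a readable node, $y_u/\tau_k$ stays at distance less than $1/3$ from the same integer on the support of $\vartheta_\mu$. If also $y_u(0)\geq-Lr_j$, the node contributes exactly
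\begin{equation}\label{digit}
w_\mu\,(2d_\mu(u)+1-M_\mu)
\end{equation}
to (\ref{F2}).

\begin{lemma}\label{reach}
For every $c\in[-1,1]^2$ there is a smooth control $\bar u_c$, interior to $U$, with $F(\bar u_c)=c$, $y_{\bar u_c}(0)=0$ and $\Pi(\bar u_c)=0$.
\end{lemma}

\pro Expand $(c_i+1)/2=\sum_{\mu\in\mathcal N_i}w_\mu d_\mu$ with digits $0\leq d_\mu<M_\mu$. By (\ref{tail}), $c_i=\sum_{\mathcal N_i}w_\mu(2d_\mu+1-M_\mu)$.

We construct solutions $Y_k$ by induction. At each node $\mu$ of stage $k$ choose $z_\mu$ with $|z_\mu|\leq M_k\tau_k=M_k^{-1}$ such that
\[
\tau_k^{-1}\Big(z_\mu+\sum_{l<k}Y_l(x_\mu)\Big)\in d_\mu+M_k\ZZ .
\]
Lemma \ref{interp} and (\ref{small}) give a solution $Y_k$ with $Y_k(0)=0$, $Y_k(x_\mu)=z_\mu$ and
\[
\sup_{B_R}|Y_k|\leq M_k^{-1}r_j^{-4p_k}=\tau_k^{1/4}.
\]
The sum $\bar y=\sum Y_k$ solves $-\Delta\bar y+\bar y=0$ in $B_R$ and vanishes at $0$. It is therefore the state of a smooth control $\bar u_c$, which is interior to $U$ by the choice of $r_1$. By (\ref{small}) and (\ref{osc}), $\bar y/\tau_k$ is within $1/20+1/100<1/10$ of $d_\mu+M_k\ZZ$ on the support of $\vartheta_\mu$. Hence $\Pi(\bar u_c)=0$, and (\ref{digit}) gives $F(\bar u_c)=c$. \eop

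\begin{lemma}\label{tree}
Let $u\in U$ satisfy $J(u)\leq0$ and $t=y_u(0)<0$. Let $j$ be the largest index with $|t|<6Lr_j$, or $j=0$ if there is none, and let $i\in\{1,2\}$ satisfy $i\not\equiv j\pmod2$. Then all nodes in blocks before $j$ are readable, and $F_i(u)$ is the sum of (\ref{digit}) over those of them that lie in $\mathcal N_i$. In particular $F_i(u)$ is a dyadic rational.
\end{lemma}

\pro For a block $l>j$ we have $t\leq-6Lr_l$. By (\ref{osc}) the factor $H$ vanishes, so the block contributes nothing to $F$. For a block $l<j$,
\[
\Pi(u)\leq|t|<6Lr_{l+1}=6L\tau_{2l}^{\,l+1}<\tau_{2l}^{\,l}\leq\min(\tau_{2l-1}^{\,l},Lr_l).
\]
So each node of that block is readable and contributes (\ref{digit}). Block $j$ does not occur in $F_i$. \eop

\noindent{\bf Proof of Theorem \ref{two}. \hspace{2mm}}
First, no $u\in U$ with $y_u(0)=0$ and $\Pi(u)=0$ has a multiplier. Indeed, all nodes are readable for such a $u$, and on the supports of the $\vartheta_\mu$ the arguments of $H$ and $\Psi_k$ lie in open intervals where these functions are constant. Thus $F'(u)=0$. Also $\Pi'(u)=0$, since $\Pi\geq0$ on all of $C^\alpha(\Gamma)$. Hence for every $\lambda$ and every $v\in U$,
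\[
\langle J'(u)+\lambda\cdot F'(u),v-u\rangle=y_v(0).
\]
This is negative when the state of $v$ is a small negative multiple of $e^{x_1}$.

Suppose that $c_1$ and $c_2$ are not dyadic. By Lemma \ref{tree}, every feasible $u$ with $J(u)\leq0$ has $y_u(0)\geq0$, and therefore $y_u(0)=\Pi(u)=0$. Together with Lemma \ref{reach} and the preceding paragraph, this proves (ii).

For (i), let $c\in[-1,1]^2$ be arbitrary, and suppose that $\bar u_c$ is not a strong local solution. Then there is a sequence of feasible controls $u$ with $J(u)<0$ converging uniformly to $\bar u_c$. By (\ref{apriori}) their states converge uniformly. Hence $y_u(0)<0$ tends to zero, and the index $j$ of Lemma \ref{tree} tends to infinity. Passing to a subsequence, we may assume that $i$ is fixed. Then $c_i$ is dyadic.

Choose $\mu\in\mathcal N_i$ so late that $(c_i+1)/(2w_\mu)$ is an integer. For the digits of $\bar u_c$, the number $w_\mu^{-1}\sum_{\mu'>\mu}w_{\mu'}d_{\mu'}$ is then an integer in $[0,1]$. By (\ref{tail}) this means
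\[
|c_i-s_\mu|=w_\mu,\qquad\mbox{where }s_\mu=\sum_{\mu'\leq\mu}w_{\mu'}(2d_{\mu'}+1-M_{\mu'}).
\]
Far enough along the sequence, the nodes $\mu'\leq\mu$ lie in blocks before $j$ and have the same digits for $u$ as for $\bar u_c$. By Lemma \ref{tree}, $F_i(u)-s_\mu$ is then a \emph{finite} sum of terms (\ref{digit}) with $\mu'>\mu$. So (\ref{tail}) gives $|F_i(u)-s_\mu|<w_\mu$, which contradicts $F_i(u)=c_i$. \eop

\section{Remarks}

Some dense set of levels has to be left out in Theorem \ref{two}(ii). Suppose that $U$ is a closed ball, so that it is compact in the supremum norm, and let $c\in F(U)$. A minimizer $u_N$ of $J+N|F-c|^2$ on $U$ is a global solution at the level $F(u_N)$, with multiplier $2N(F(u_N)-c)$. These levels tend to $c$ as $N\to\infty$.

The adjoint formulas of \cite{luo} are not affected by our examples, and they give the optimality system stated there whenever (\ref{mult}) holds, with $\lambda$ of either sign. What the examples show is that, for solutions local in $C^\alpha(\Gamma)$, a constraint qualification cannot be replaced by a generic choice of the level. The same applies to any second order condition that presupposes such a multiplier.

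Our constructions use integrands that are smooth but not analytic in the space variable. The proof of Theorem \ref{two} also uses $n\geq3$, to obtain $p^2$ interpolation points in Lemma \ref{interp}, and its objective is not convex. We do not know whether that theorem holds in the plane, or with a quadratic objective containing the term $\int_\Gamma u^2\,ds$.

\end{document}
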